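# Arbitrarily Small Perturbations Can Destroy the Linear Convergence of Dynamic String Averaging Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every exact trajectory of a dynamic string averaging projection method in a Euclidean space converges linearly, with constants that may depend on the trajectory. We ask whether sufficiently small errors leave the convergence linear. We construct two closed convex sets in $\mathbb R^4$ for which every such method satisfies the hypothesis, yet every positive summable sequence of error bounds admits an inexact trajectory that does not converge linearly. For alternating and simultaneous projections, this trajectory arises from superiorization with a linear objective. The dimension is optimal. In $\mathbb R^3$ some positive sequence of error bounds always preserves linear convergence, although no sequence does so for all sets. In the plane every geometric sequence does.

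## 1 Introduction

Let $C_1,\dots,C_M$ be closed convex subsets of a finite-dimensional real Hilbert space $\mathcal H$, and consider the problem of finding a point of $C:=\bigcap_jC_j\neq\emptyset$. A *dynamic string averaging projection method*, briefly an *SA method*, successively applies the operators

$$T_k:=\sum_{l=1}^{N_k}\omega_l^k\prod_{j\in J_l^k}P_{C_j},\qquad k=0,1,2,\dots\tag{1.1}$$

Here $P_{C_j}$ is the metric projection, each *string* $J_l^k$ is a nonempty list of at most $m$ indices, and the weights $\omega_l^k\ge\omega>0$ add up to one. Any $s$ consecutive operators together involve all the sets. Cyclic and simultaneous projections are special cases. The static scheme is due to Censor, Elfving and Herman [7], and its dynamic form is studied in [8] and [1].

An *exact trajectory* starts at an arbitrary time $i$ from an arbitrary point $x^i$ and satisfies $x^{k+1}=T_kx^k$ for $k\ge i$. Given a summable sequence $\{e_k\}$, an *inexact trajectory with errors $\{e_k\}$* satisfies

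$$\|x^{k+1}-T_kx^k\|\le e_k,\qquad k=0,1,2,\dots\tag{1.2}$$

Such trajectories are also generated on purpose in *superiorization*. There one puts $x^{k+1}=T_k(x^k-\beta_kv^k)$, with summable step sizes $\beta_k$ and bounded subgradients $v^k$ of an objective function.

Summable errors do not affect the fact of convergence [6, 8, 9]; see [2, 15] for recent results on perturbation resilience. Bargetz, Reich and Zalas [1, Theorem 11] addressed the *rate* of convergence. They proved that

$$\|x^{k+1}-x^\infty\|\le\|T_k\cdots T_ix^i-x_i^\infty\|+2\sum_{j\ge i}e_j,\qquad k\ge i,\tag{1.3}$$

where $x^\infty$ is the limit of the inexact trajectory and $x_i^\infty$ is the limit of the exact trajectory issuing from $x^i$.

Call a method *pointwise linear* if each of its exact trajectories converges linearly, that is, its distance to its limit is at most $cq^k$ for some $c>0$ and $q\in(0,1)$ depending on the trajectory. For such a method the first term on the right of (1.3) is at most $c_iq_i^{k-i}$. This is the sense in which the linear rate is preserved in [1, Example 16]. If the family of sets is boundedly linearly regular, then $c_i$ and $q_i$ can be chosen independently of $i$. Taking $i=\lfloor k/2\rfloor$, one then obtains linear convergence under *geometric* errors $e_k=c\theta^k$, where $c>0$ and $0<\theta<1$.

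We determine how much of this conclusion follows from pointwise linearity alone. A *tolerance* for a method is a positive summable sequence $\{e_k\}$ such that all inexact trajectories with errors $\{e_k\}$ converge linearly.

**Theorem 1.**

1. *If $\dim\mathcal H\le2$, then every geometric sequence is a tolerance for every pointwise linear SA method.*
2. *If $\dim\mathcal H=3$, then every pointwise linear SA method has a tolerance. However, no sequence is a tolerance for all such methods and all families of sets.*
3. *There are two closed convex sets in $\mathbb R^4$ for which every SA method is pointwise linear and no SA method has a tolerance.*

The loss of speed can be as severe as we wish. Given a positive null sequence $\{a_k\}$, we can choose the sets so that the bad inexact trajectories satisfy $d(x^k,C)>a_k$. This holds for all large $k$ in the three-dimensional example and for infinitely many $k$ in the four-dimensional one.

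Earlier results on the linear convergence of inexact projection methods assume regularity or transversality of the sets [1, 10, 13]. In the converse direction, Luke, Teboulle and Thao [14] derive regularity from linear convergence with a rate common to all starting points. Our examples show that this uniformity matters for stability. They build on the familiar fact that alternating projections between a hyperplane and a flat epigraph are slow; see, for instance, [5]. In that situation the exact method is already slow. Our task is to remove every slow exact trajectory while keeping slow inexact ones with arbitrarily small errors.

Section 2 collects known facts and a lemma on tangent cones. Section 3 proves the positive results. Section 4 introduces a class of pairs of sets, from which Section 5 selects the two examples. Section 6 treats superiorization.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $\operatorname{ri}C$ for the relative interior of $C$, and we put

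$$\rho(x):=\max_jd(x,C_j),\qquad S_k:=T_{k+s-1}\cdots T_k,\qquad E_k:=\sum_{j\ge k}e_j.$$

The family $\{C_j\}$ is *boundedly linearly regular* if, on each bounded set, $d(\cdot,C)$ is at most a constant multiple of $\rho$; see [3].

**Theorem 2.** *Every SA method has the following properties.*

(i) *The exact trajectory starting from $x$ at time $i$ converges to a point $R_ix\in C$. The map $R_i$ is nonexpansive and fixes $C$ pointwise. In particular, $\|x-R_ix\|\le2d(x,C)$.*

(ii) *For all $x\in\mathcal H$, $z\in C$ and $k\ge0$,*
$$\rho(x)^2\le\frac{2ms}{\omega}\big(\|x-z\|^2-\|S_kx-z\|^2\big).\tag{2.1}$$

(iii) *Each inexact trajectory converges to some $x^\infty\in C$, and $\|R_kx^k-x^\infty\|\le E_k$ for all $k$.*

(iv) *If the family is boundedly linearly regular, in particular if $C$ has an interior point, then every geometric sequence is a tolerance.*

**Proof.** For (i) and (ii), see [1, Theorem 9] and Step 1 of its proof. For (iii), see [1, Theorem 11] and its proof. For (iv), use [1, Example 7(ii) and Theorem 9(iii)] and argue as after (1.3).

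Strings with repeated indices cause no difficulty. Indeed, suppose that one step decreases $\|\cdot-z\|^2$ by $\Delta$. Then the squared lengths of the moves along any one string add up to at most $\Delta/\omega$. Hence every point computed in this step is within $\sqrt{m\Delta/\omega}$ of the current iterate. Summing over $s$ steps and using the Cauchy–Schwarz inequality gives (2.1). ∎

For a closed convex set $D$ and $z\in D$, let $\mathcal T_D(z)$ be the tangent cone, that is, the closed cone generated by $D-z$. For $z\in C$ put

$$K(z):=\bigcap_j\mathcal T_{C_j}(z),\qquad V(z):=\{x\ne z\mid d(x-z,K(z))\le\tfrac15\|x-z\|\}.$$

Always $\mathcal T_C(z)\subseteq K(z)$. Equality is known as the conical hull intersection property; see [4]. We call $z$ *singular* if the inclusion is strict. The function

$$\tau_z(w):=\max_jd(w,\mathcal T_{C_j}(z))$$

is continuous and positively homogeneous, vanishes exactly on $K(z)$, and satisfies $\tau_z(x-z)\le\rho(x)$.

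**Lemma 3.** *Fix an SA method and a point $z\in C$.*

(i) *For each $\varepsilon>0$ there is $q\in(0,1)$ such that $\|S_kx-z\|\le q\|x-z\|$ for all $k$ whenever $d(x-z,K(z))\ge\varepsilon\|x-z\|$.*

(ii) *Let $x^k\to z$ be an exact trajectory, or an inexact one with $E_k\le2^{-k}$. Suppose that for every large $k$, either $x^k\notin V(z)$ or $\|x^k-z\|\le2^{1-k}$. Then the convergence is linear. This hypothesis holds automatically if $z$ is not singular.*

(iii) *There is $\delta>0$ such that each $S_k$ maps $V(z)\cap B(z,\delta)$ into itself and satisfies*
$$\langle S_kx-x,u\rangle\ge-\tfrac12\|x-z\|\,\|u\|,\qquad u\in K(z),\tag{2.2}$$
*on this set. No exact trajectory starting in this set converges linearly to $z$.*

**Proof.** We may assume that $z=0$. Write $K=K(0)$ and $V=V(0)$.

(i) By compactness and homogeneity, $\tau_0(x)\ge c\|x\|$ for the points in question, where $c>0$. Now apply (2.1).

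(ii) We have $\|x^{k+s}-S_kx^k\|\le2^{-k}$ and $\|S_kx^k\|\le\|x^k\|$. By (i) with $\varepsilon=1/5$,
$$\|x^{k+s}\|\le q\|x^k\|+3\cdot2^{-k}$$
for large $k$. This gives linear convergence.

If $K=\mathcal T_C(0)$, then $d(x,C)\le d(x,K)+o(\|x\|)$ as $x\to0$. Indeed, the $1$-Lipschitz functions $w\mapsto d(tw,C)/t$ tend to zero on $\mathcal T_C(0)$ as $t\downarrow0$, and hence do so uniformly on its compact subsets. Thus, for large $k$, the relation $x^k\in V$ implies $d(x^k,C)\le\|x^k\|/4$. By Theorem 2(i) and (iii), we then have
$$\|x^k\|\le2d(x^k,C)+2^{-k}\le\tfrac12\|x^k\|+2^{-k},$$
as required.

(iii) Let $\eta(r)$ be the supremum of $\langle\nu,u\rangle$ over all $u\in K\cap B(0,1)$ and all $\nu\in B(0,1)$ normal to some $C_j$ at a point of $C_j\cap B(0,r)$. Normal cones have closed graphs, so $\eta(r)\downarrow0$ as $r\downarrow0$.

All points computed in the evaluation of $S_kx$ lie in $B(0,\|x\|)$, and each projection subtracts a normal vector of length at most $\|x\|$. Hence
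$$\langle S_kx-x,u\rangle\ge-ms\,\eta(\|x\|)\,\|x\|,\qquad u\in K\cap B(0,1).\tag{2.3}$$

Put $\pi(x):=\|P_Kx\|=\max\{\langle x,u\rangle\mid u\in K\cap B(0,1)\}$. Then $V=\{x\neq0\mid\pi(x)\ge\kappa_0\|x\|\}$, where $\kappa_0=\sqrt{24}/5$. Fix $\kappa_1\in(\kappa_0,1)$. By (i), there is $q\in(0,1)$ such that $\|S_kx\|\le q\|x\|$ whenever $\pi(x)\le\kappa_1\|x\|$. Choose $\delta$ so that
$$ms\,\eta(\delta)\le\min\{\kappa_1-\kappa_0,\ (1-q)\kappa_0\}.$$
This gives (2.2).

Let $x\in V\cap B(0,\delta)$. If $\pi(x)\ge\kappa_1\|x\|$, then (2.3) yields $\pi(S_kx)\ge\kappa_0\|x\|\ge\kappa_0\|S_kx\|$. Otherwise it yields $\pi(S_kx)\ge q\kappa_0\|x\|\ge\kappa_0\|S_kx\|$. In both cases $S_kx\in V\cap B(0,\delta)$.

Finally, suppose that an exact trajectory starts in this set at time $i$ and tends to $0$. By (2.3), we have $\pi(x^{k+s})\ge(1-o(1))\pi(x^k)>0$ along $k=i,i+s,\dots$ Since $\pi\le\|\cdot\|$, the convergence is not linear. ∎

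## 3 Existence of tolerances

Pointwise linearity restricts the location of singular points for topological reasons.

**Lemma 4.** *Assume that some SA method for $\{C_j\}$ is pointwise linear, and let $L$ be the linear subspace parallel to the affine hull of $C$. If $z\in C$ and $\mathcal T_C(z)$ is either $L$ or a half-space of $L$, then $z$ is not singular.*

**Proof.** Let $z=0$ and take $\delta$ from Lemma 3(iii). Pointwise linearity gives
$$R_0x\ne0\quad\text{for all }x\in V(0)\cap B(0,\delta).\tag{3.1}$$

**Step 1.** Suppose that $0\in\operatorname{ri}C$. We show that $K(0)=L$.

The convex cone $K(0)$ contains $L$. If it is larger, then it contains a unit vector $u\perp L$. Choose $0<t\le\delta/2$ such that $D:=L\cap B(0,t)\subseteq C$. The map $R_0$ is nonexpansive, takes values in $L$ and fixes $D$. Therefore $w\mapsto w-R_0(w+tu)$ maps $D$ into itself. By Brouwer's theorem, $R_0(w+tu)=0$ for some $w\in D$. Since $w+tu\in K(0)\setminus\{0\}\subseteq V(0)$, this contradicts (3.1).

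**Step 2.** Suppose that $0\notin\operatorname{ri}C$, and fix $z_0\in\operatorname{ri}C$. We show that $K(0)$ is a proper subset of $L$. This will finish the proof, because a half-space is a maximal proper convex cone in $L$.

For $c\in C_j$, both $c-z_0$ and $z_0$ belong to $\mathcal T_{C_j}(z_0)$, and hence so does $c$. Thus $K(0)\subseteq K(z_0)=L$.

Assume that $K(0)=L$. Then the sphere $\Omega:=\{x\in L\mid\|x\|=\delta\}$ lies in $V(0)$. For $x\in\Omega$, let $\{x^k\}$ be the exact trajectory with $x^0=x$, and put $\Phi_j(x):=P_Lx^{js}$. By Lemma 3(iii),
$$\|\Phi_{j+1}(x)-\Phi_j(x)\|\le\tfrac12\|x^{js}\|<\|\Phi_j(x)\|.$$
So all the maps $\Phi_j$ are homotopic in $L\setminus\{0\}$ to the inclusion $\Phi_0$.

These maps are nonexpansive and converge pointwise, hence uniformly, to $R_0|_\Omega$. By (3.1), this limit has no zero, so it too is homotopic to $\Phi_0$ in $L\setminus\{0\}$. However, $(1-t)R_0x+tz_0\in\operatorname{ri}C$ for $0<t\le1$, so $R_0|_\Omega$ is homotopic in $L\setminus\{0\}$ to a constant. This is impossible for the inclusion of the sphere. ∎

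**Theorem 5.** *Consider a pointwise linear SA method in a space of any finite dimension.*

(i) *If $C$ is polyhedral or has an interior point, then every geometric sequence is a tolerance.*

(ii) *If $\dim C\le2$, then the method has a tolerance.*

**Proof.** (i) By Theorem 2(iv), it suffices to bound $d(\cdot,C)$ by a multiple of $\rho$ when $C$ is polyhedral.

Let $z_0\in\operatorname{ri}C$. The function $\tau_{z_0}$ is invariant under translations from $L$ and, by Lemma 4, is positive off $L$. Hence $\rho(x)\ge c\,d(x,z_0+L)$ for some $c>0$.

Next let $z$ lie in the relative interior of a facet of $C$, with unit outer normal $u\in L$. The function $\tau_z$ is invariant under translations from $L':=L\cap u^\perp$. By Lemma 4, it is positive at each nonzero $w\perp L'$ with $\langle w,u\rangle\ge0$. Hence $\rho(x)\ge c'\langle x-z,u\rangle$ for some $c'>0$.

Thus a multiple of $\rho$ dominates all the violations in a finite linear system describing $C$. By Hoffman's theorem [12], $d(\cdot,C)$ is at most a constant times the largest of these violations.

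(ii) By (i), we may assume that $\dim C=2$. By Lemma 4, the singular points are corners of the planar convex set $C$. There are at most countably many, say $z_1,z_2,\dots$, because the normal cones at distinct corners have disjoint nonempty interiors in $L$.

Take $\delta_j$ from Lemma 3(iii) applied at $z_j$. By pointwise linearity, $R_k$ omits the value $z_j$ on the compact set
$$Y_{j,k}:=\{x\in V(z_j)\mid2^{-k}\le\|x-z_j\|\le\delta_j\}.$$
Choose a decreasing sequence $\mu_k\in(0,2^{-k}]$ such that $\|R_kx-z_j\|>\mu_k$ whenever $j\le k$ and $x\in Y_{j,k}$. Put $e_k:=2^{-k-1}\mu_k$, so that $E_k\le\mu_k$.

Consider an inexact trajectory with these errors. If its limit is not singular, then Lemma 3(ii) applies. If its limit is $z_j$, then $x^k\notin Y_{j,k}$ for $k\ge j$ by Theorem 2(iii), and Lemma 3(ii) applies again. ∎

## 4 Pairs of sets with a repelling wall

In our examples $C$ is a half-ball, and a trajectory can be slow only if it runs along the hyperplane $t=0$ introduced below, which we call the wall. A very small deformation of one set lifts exact trajectories off the wall, and they can never return. An equally small perturbation cancels the lift.

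### 4.1 The sets

Let $n\in\{2,3\}$. We write points of $\mathcal H=\mathbb R^{n+1}$ as $p=(x,h)$, where $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. The unit vector in the $t$ direction is denoted by $v$, both in $\mathbb R^n$ and in $\mathcal H$. Put
$$W:=\{x\mid t\ge0\},\qquad\Sigma:=\{u\in W\mid\|u\|=1\},\qquad d(x):=\max\{\|x\|-1,0\}.$$
We identify $y$ with $(y,0)$ and call $\Sigma\cap v^\perp$ the *equator*.

Fix a positive null sequence $\{a_k\}$. After enlarging its terms, we may assume that it is nonincreasing. Define
$$g(\tau):=\sum_{j\ge1}c_j\max\{\tau-1/j,0\}^3.$$
Here $c_j\in(0,2^{-j}]$ is chosen so that $3c_j(8a_k)^2\le2^{-j}/(k+1)$ for the finitely many $k$ with $8a_k>1/j$. Then

$$g\in C^2(\mathbb R),\quad g=0\text{ on }(-\infty,0],\quad g''\text{ is positive and nondecreasing on }(0,\infty),\tag{4.1}$$

$$g'(8a_k)\le\frac1{k+1}\quad\text{for all }k.\tag{4.2}$$

Only (4.1) is used in this section.

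Let $U\subseteq\{y\mid1<\|y\|<3\}$ be open, and let $\chi\ge0$ be a $C^2$ function on $\mathbb R^{n-1}$ that is positive exactly on $U$. Put
$$\psi(x):=\chi(y)\frac{t}{\sqrt{1+t^2}},\qquad F(x):=g(d(x))-\psi(x).$$
We call $\chi$ *admissible* if $F$ is convex and $\|\nabla\psi(x)\|\le\frac12g'(d(x))$ for all $x$.

**Lemma 6.** *If $\bar\chi\colon U\to(0,\infty]$ has a positive lower bound on each compact subset of $U$, then there is an admissible $\chi$ with $\chi\le\bar\chi$ on $U$.*

**Proof.** Take smooth functions $\chi_j\ge0$ with compact supports in $U$ whose positivity sets cover $U$. For $\|x\|>1$, the Hessian of $g\circ d$ has the eigenvalues $g''(d)$ and $g'(d)/(1+d)$. By (4.1), these numbers and $g'(d)$ have a positive lower bound on $\operatorname{supp}\chi_j\times\mathbb R$. The function $\chi_j(y)t/\sqrt{1+t^2}$ has bounded derivatives up to order two. Hence $\chi:=\sum_jb_j\chi_j$ has all the required properties if the numbers $b_j>0$ decrease fast enough. ∎

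Fix an admissible $\chi$. Since $\psi$ vanishes on the unit ball, integration along rays gives $F\ge\frac12g\circ d$.

Next fix an upper semicontinuous function $r\colon\Sigma\to[0,1/10]$ such that $r(u)=\langle u,v\rangle/10$ off the equator. Put $\sigma(u):=0$ if $r(u)=0$. Otherwise put
$$\sigma(u):=\frac{g(\delta_u)}{2\delta_u},\qquad\text{where }\delta_u:=\frac{r(u)^2}{3}.$$
Define
$$\ell_u(x):=\sigma(u)(\langle u,x\rangle-1),\qquad f:=\max\Big\{F,\ \sup_{u\in\Sigma}\ell_u\Big\}.$$
The function $f$ is finite, convex and nonnegative, and it vanishes exactly on the unit ball. Our sets are

$$C_1:=W\times\{0\},\qquad C_2:=\{(x,h)\mid x\in W,\ h\ge f(x)\}.\tag{4.3}$$

Their intersection is $C=(W\cap B(0,1))\times\{0\}$. We remain free to choose $U$, $\chi$ and the values of $r$ on the equator.

We say that $u\in\Sigma$ is *active at $x$* if $r(u)>0$ and $\ell_u(x)=f(x)$. In this case

$$\langle u,x\rangle\ge1\qquad\text{and}\qquad\|x-u\|\le r(u).\tag{4.4}$$

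The first inequality holds because $f\ge0$. Moreover, $\sigma(u)d(x)\ge\ell_u(x)\ge\frac12g(d(x))$, and $g(\tau)/\tau$ is strictly increasing for $\tau>0$. Hence $d(x)\le\delta_u$, and so $\|x-u\|^2\le\|x\|^2-1\le3\delta_u=r(u)^2$.

The function $f$ is the maximum of $F$ and of the functions $\tau(\langle u,\cdot\rangle-1)$, where $(u,\tau)$ ranges over the compact set $\{u\in\Sigma,\ 0\le\tau\le\sigma(u)\}$. Its subdifferential is therefore the convex hull of the gradients of the functions attaining the maximum [11, Section D.4.4]. Consequently,

$$\partial f(x)\subseteq\operatorname{conv}\big(\{\nabla F(x)\}\cup\{\tau u\mid u\text{ active at }x,\ \tau\ge0\}\big).\tag{4.5}$$

Finally, by the usual optimality conditions, a point $(x',h')\in C_2$ equals $P_{C_2}(x,h)$ if and only if

$$x-x'=\lambda\xi-\mu v,\qquad\lambda=h'-h\ge0,\qquad\lambda(h'-f(x'))=\mu t'=0\tag{4.6}$$

for some $\xi\in\partial f(x')$ and $\mu\ge0$. For $x\in W$ we have $P_{C_1}(x,h)=(x,0)$.

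**Lemma 7.** *For every $\varepsilon>0$, both projections map the convex set $\{p\mid t>0,\ t\ge\varepsilon\|x\|^2\}$ into itself.*

**Proof.** We first show that
$$\langle\xi,v\rangle\|x\|^2\le2t\langle\xi,x\rangle\qquad\text{for }x\in W\setminus\{0\},\ \xi\in\partial f(x).\tag{4.7}$$
It suffices to check the vectors in (4.5). For $\xi=\nabla F(x)$ we have
$$\langle\xi,v\rangle\le g'(d(x))\frac{t}{\|x\|}\qquad\text{and}\qquad\langle\xi,x\rangle\ge\tfrac12g'(d(x))\|x\|.$$
For an active $u$, (4.4) gives $\langle u,v\rangle\le\frac{10}9t$, $\|x\|\le1.1$ and $\langle u,x\rangle\ge1$. This proves (4.7).

Now let $t>0$ and $(x',h')=P_{C_2}(x,h)$. If $x'=0$, then $\xi=0$ in (4.6) and $t=-\mu\le0$, which is false. So we may define
$$\varepsilon':=\frac{t'}{\|x'\|^2},\qquad\Psi(w):=\varepsilon'\|w\|^2-\langle w,v\rangle.$$
The function $\Psi$ is convex and vanishes at $x'$. By (4.6) and (4.7),
$$\Psi(x)\ge\langle2\varepsilon'x'-v,\ \lambda\xi-\mu v\rangle\ge\mu\ge0.$$
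Thus $t'/\|x'\|^2\ge t/\|x\|^2$, which proves the assertion for $P_{C_2}$. The projection $P_{C_1}$ does not change $x$. ∎

### 4.2 Trajectories on the wall

Let $\Pi:=\{p\mid t=0\}$ be the *wall*, and put $C_j^0:=C_j\cap\Pi$ and $f_0(y):=f(y,0)$. By (4.4), only points of the equator can be active at $(y,0)$. Also, $\nabla F(y,0)=0$ for $\|y\|\le1$, and otherwise

$$\nabla F(y,0)=\Big(g'(d(y))\frac{y}{\|y\|},\ -\chi(y)\Big).\tag{4.8}$$

The subgradients of $f_0$ at $y$ are the $y$-components of the subgradients of $f$ at $(y,0)$.

Given an SA method, let $T_k^0$ be obtained from $T_k$ by replacing each $C_j$ with $C_j^0$. A *wall trajectory* is an exact trajectory $p^k=(y^k,0,h^k)$ of $\{T_k^0\}$ whose initial point lies in $\Pi$ and has $h\ge0$. The *points of step $k$* are $y^k$ and the $y$-components of the results of all projections made in evaluating $T_k^0p^k$.

The coordinate $h$ stays nonnegative. Therefore each of these projections makes a move $y\mapsto y'$ with

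$$y-y'=\lambda\xi,\qquad\xi\in\partial f_0(y'),\qquad0\le\lambda\le f_0(y'),\tag{4.9}$$

where $\lambda=0$ for $C_1^0$. Since $f_0$ vanishes on the unit ball, the subgradient inequality gives $f_0(y')\le\|\xi\|d(y')$. Hence

$$\|y-y'\|\le\|\xi\|^2d(y').\tag{4.10}$$

The subgradient inequality also shows that no move increases the distance to any point of the unit ball of $\mathbb R^{n-1}$. We refer to this as *Fejér monotonicity*. In particular, the limit $y^\infty$ satisfies $\|y^k-y^\infty\|\le2d(y^k)$.

For a wall trajectory we put
$$X_k:=\max\{f_0(y)\chi(y)\mid y\text{ is a point of step }k\}.$$

**Lemma 8.** *Let $p=(y,0,h)$ with $h\ge0$, and let $P_{C_2^0}p=(y',0,h')$.*

(i) *If $\beta\ge f_0(y')\chi(y')$, then $P_{C_2}(p-\beta v)=P_{C_2^0}p$. Consequently, a wall trajectory satisfying*
$$X_k\le e_k/m\quad\text{for all }k\ge0\tag{4.11}$$
*is an inexact trajectory of $\{T_k\}$ with errors $\{e_k\}$.*

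(ii) *Suppose that $P_{C_2}p\in\Pi$, that $y'\ne y$, and that no point of $\Sigma$ is active at $y'$. Then $\|y'\|>1$, $y'\notin U$, and $y$ is a positive multiple of $y'$.*

**Proof.** (i) Take $\lambda=h'-h$ and $\xi$ as in (4.9). By (4.5) and (4.8), there is $\zeta\in[-\chi(y'),0]$ with $(\xi,\zeta)\in\partial f(y',0)$. Then (4.6) holds for $p-\beta v$, with this subgradient and with $\mu:=\beta+\lambda\zeta\ge0$.

By nonexpansivity, it follows that $\|P_{C_2}p-P_{C_2^0}p\|\le f_0(y')\chi(y')$. The projections onto $C_1$ and $C_1^0$ agree on $\Pi$. Adding these discrepancies along each string, we obtain $\|T_kp^k-T_k^0p^k\|\le mX_k$.

(ii) Here $P_{C_2}p=P_{C_2^0}p$, and (4.6) holds with $\xi=\nabla F(y',0)$. By (4.8), the $y$-component of (4.6) shows that $\lambda>0$, that $d(y')>0$ and that $y$ is a positive multiple of $y'$. Its $t$-component reads $0=-\lambda\chi(y')-\mu$. Hence $\chi(y')=0$. ∎

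**Lemma 9.** *Suppose that an exact trajectory of an SA method for the sets (4.3) does not converge linearly. Then, after its first step, it is a wall trajectory and all projections computed along it lie in $\Pi$. Moreover, $\{y^k\}$ is not eventually constant, and its limit $w$ satisfies $\|w\|=1$ and $r(w)=0$.*

**Proof.** By Lemma 3(ii), the limit $z=(u,0)$ is singular. If $\|u\|<1$, then $C$ coincides with $C_1$ near $z$, and $z$ is not singular. If $\|u\|=1$ and $r(u)>0$, then $C_2\subseteq\{h\ge\ell_u(x)\}$, and therefore
$$K(z)\subseteq\{(x,0)\mid x\in\mathcal T_W(u),\ \langle u,x\rangle\le0\}=\mathcal T_C(z).$$
So $\|u\|=1$ and $r(u)=0$. In particular, $u$ lies on the equator.

After the first step, all computed points lie in $W\times[0,\infty)$. Suppose that one of them has $t>0$. By Lemma 7, so does the next iterate, and all subsequent iterates satisfy $t\ge\varepsilon\|x\|^2$ for a fixed $\varepsilon>0$. This is incompatible with convergence to $z$. Hence all these points lie in $\Pi$.

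If $\{y^k\}$ were eventually constant, then $p^k-z$ would eventually be orthogonal to $K(z)\subseteq\{h=0\}$. Lemma 3(ii) would then give linear convergence. ∎

## 5 Loss of the linear rate under perturbations

### 5.1 Three dimensions

**Theorem 10.** *Let $\{a_k\}$ be a positive null sequence and let $\{\varepsilon_k\}$ be a positive summable sequence. There are closed convex sets $C_1,C_2\subseteq\mathbb R^3$, intersecting in a half-disc, such that every SA method for them has the following properties.*

(i) *It is pointwise linear.*

(ii) *If $\{e_k\}$ is positive and summable, and $e_k\ge\varepsilon_k$ for all large $k$, then some inexact trajectory with errors $\{e_k\}$ satisfies $d(p^k,C)>a_k$ for all large $k$.*

**Proof.** Take $n=2$, let $r$ vanish on the equator, and let $U:=\{y\mid1<|y|<3\}$. Then nothing is active on the wall, and $f_0(y)=g(d(y))$.

Define $\delta_k>0$ by $g(\delta_k)=(k+1)^{-1/4}$. Since $\delta_k\to0$, Lemma 6 provides an admissible $\chi$ such that, for every $k$,
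$$f_0(y)\chi(y)\le\frac{\varepsilon_k}{k+1}\quad\text{whenever }d(y)\le\delta_k.\tag{5.1}$$

**Step 1.** Suppose that an exact trajectory does not converge linearly. By Lemma 9, it makes a move $y\mapsto y'\ne y$ on the wall with $|y'|<3$. Lemma 8(ii) gives $|y'|>1$ and $y'\notin U$, a contradiction. This proves (i).

**Step 2.** Consider the wall trajectory with $p^0=(1+d_0,0,0)$, where $0<d_0\le1$. We show that it satisfies (4.11) when $d_0$ is small.

By (4.9), each move sends a point $y>1$ to a point of $(1,y]$. So $d_k:=y^k-1$ is positive and nonincreasing, and it tends to zero.

Let $\rho_k$ be the larger of the distances from $p^k$ to $C_1^0$ and to $C_2^0$. Then $h^k\le\rho_k$. Comparing $p^k$ with its projection onto $C_2^0$, we find that $g(d_k)\le(2+g'(1))\rho_k$. Inequality (2.1), applied to $\{T_k^0\}$ with $z=(1,0,0)$, gives $\sum_j\rho_{js}^2\le2ms/\omega$. Since $\{d_k\}$ is monotone, it follows that
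$$g(d_k)\le c\,(k+1)^{-1/2},$$
with $c$ independent of $d_0$.

Hence there is $k_0$, independent of $d_0$, such that $d_k\le\delta_k$, $k+1\ge m$ and $e_k\ge\varepsilon_k$ for $k\ge k_0$. For these $k$, (5.1) gives $X_k\le e_k/m$. The remaining finitely many inequalities hold once $d_0$ is small enough. By Lemma 8(i), we obtain an inexact trajectory with errors $\{e_k\}$.

**Step 3.** We estimate $d_k$ from below. By (4.10),
$$d_{k+1}\ge\big(1-mg'(d_k)^2\big)d_k.$$
Let $I:=\{k\mid d_k\le4a_k\}$. For $k\in I$, the factor above is at least $1-m/(k+1)^2$ by (4.2). Choose $k_1\ge m$ such that
$$d_{k+1}\ge\tfrac12d_k\ \text{ for }k\ge k_1\qquad\text{and}\qquad\prod_{k\ge k_1}\Big(1-\frac{m}{(k+1)^2}\Big)\ge\frac12.$$
Since $d_k\to0$, some index $l_0\ge k_1$ lies outside $I$. Given $k>l_0$, let $l<k$ be the last index outside $I$. Then
$$d(p^k,C)\ge d_k\ge\tfrac12d_{l+1}\ge\tfrac14d_l>a_l\ge a_k.\qquad∎$$

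### 5.2 Four dimensions

The proof of Theorem 5(ii) shows that a pointwise linear method without a tolerance needs uncountably many singular points. We obtain suitable ones from the branches of an infinitely branching tree. The branch to be followed will depend on the errors.

**Theorem 11.** *Let $\{a_k\}$ be a positive null sequence. There are closed convex sets $C_1,C_2\subseteq\mathbb R^4$, intersecting in a three-dimensional half-ball, such that every SA method for them has the following properties.*

(i) *It is pointwise linear.*

(ii) *For every positive summable sequence $\{e_k\}$, some inexact trajectory with errors $\{e_k\}$ satisfies $d(p^k,C)>a_k$ for infinitely many $k$.*

**Proof.** Take $n=3$, so that the equator is the unit circle of the $y$-plane. All balls in this proof are discs in that plane.

**Step 1. The sets.** Let $\alpha$ range over the finite sequences of positive integers. We write $\alpha j$ for $\alpha$ followed by $j$, and $\gamma\preceq\alpha$ if $\gamma$ is an initial segment of $\alpha$, possibly equal to it. We choose points $u_\alpha$ of the circle and radii $r_\alpha>0$ recursively, and we put $D_\alpha:=B(u_\alpha,16r_\alpha)$.

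Start with $u_\emptyset=(1,0)$ and $r_\emptyset=1/10$. Given $u_\alpha$ and $r_\alpha$, choose points $u_{\alpha j}$ of the circle in the interior of $B(u_\alpha,r_\alpha)$ whose arguments decrease strictly to $\arg u_\alpha$. Then choose $r_{\alpha j}\le16^{-j}r_\alpha$ so small that the discs $D_{\alpha j}$, $j\ge1$, are pairwise disjoint and

$$D_{\alpha j}\subseteq B(u_\alpha,r_\alpha)\cap\{y\mid\langle u_\alpha,y\rangle<1\}.\tag{5.2}$$

Discs with incomparable indices are then disjoint, and $u_\alpha\in D_\gamma$ if and only if $\gamma\preceq\alpha$.

Let $Q$ be the set of all the points $u_\alpha$. Along an infinite branch of the tree, the discs $D_\alpha$ shrink to a point $w\in\overline Q\setminus Q$, which we call a *branch point*. It satisfies $\|w-u_\alpha\|\le r_\alpha$ for each $\alpha$ on the branch.

Conversely, every $w\in\overline Q\setminus Q$ is a branch point. Indeed, the discs $D_{\alpha j}$ tend to $u_\alpha\neq w$ as $j\to\infty$. So if $w$ lies in the closure of $\{u_\gamma\mid\gamma\succeq\alpha\}$, then it lies in the closure of $\{u_\gamma\mid\gamma\succeq\alpha j\}$ for some $j$.

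Put $r(u_\alpha):=r_\alpha$, and let $r$ vanish on the rest of the equator. Since $\sum_\alpha r_\alpha<\infty$, the function $r$ is upper semicontinuous. Let $U$ be the union of the open sets
$$U_*:=\{y\mid1<\|y\|<3,\ d(y,\overline Q)>3d(y)\},$$
$$U_\alpha:=\{y\mid\|y\|>1,\ r_\alpha<\|y-u_\alpha\|<3r_\alpha,\ y\notin\mathbb Ru_\alpha\},$$
and take any admissible $\chi$. This defines the sets (4.3). From now on, fix an SA method for them.

**Step 2. Local properties.** We record four facts.

**(A)** *If $y\in D_\alpha$ and $u_\gamma$ is active at $y$, then $\gamma\succeq\alpha$. In particular, nothing is active on $D_\alpha\setminus B(u_\alpha,r_\alpha)$.*

Indeed, (4.4) gives $y\in B(u_\gamma,r_\gamma)$, so $\gamma$ and $\alpha$ are comparable. It also gives $\langle u_\gamma,y\rangle\ge1$, so by (5.2) the index $\gamma$ is not a proper initial segment of $\alpha$.

**(B)** *If $\|y-u_\alpha\|\le3d(y)$ and $\|y-u_\gamma\|\le4r_\gamma$, then $\gamma\preceq\alpha$.*

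Indeed, $d(y)\le4r_\gamma$, and so $\|u_\alpha-u_\gamma\|\le16r_\gamma$.

**(C)** *If a move (4.9) ends at a point $y'\in D_\alpha$ with $\|y'-u_\alpha\|\le3d(y')$, then*
$$y=\kappa y'+\kappa'u_\alpha\quad\text{for some }\kappa\ge1,\ \kappa'\ge0.\tag{5.3}$$

Indeed, by (A), (B) and (4.4), only $u_\alpha$ can be active at $y'$. Now use (4.5) and (4.8).

Nothing is active at a branch point $w$, because $\langle u,w\rangle\ge1$ forces $u=w$, and $r(w)=0$. Hence $\partial f_0(w)=\{0\}$. Since $\partial f_0$ is upper semicontinuous, every sufficiently long $\alpha$ on the branch of $w$ satisfies
$$m\|\xi\|^2\le\tfrac1{10}\quad\text{for all }y\in D_\alpha,\ \xi\in\partial f_0(y).$$
We call an index with this property *fine*. Extensions of fine indices are fine.

**(D)** *Once a wall trajectory has entered a disc $D_\alpha$ with a fine index, each point $y$ of each subsequent step $k$, and also $y=y^{k+1}$, satisfies*
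$$\|y-y^k\|\le\tfrac1{10}d(y^k)\qquad\text{and}\qquad\|y-y^\infty\|\le3d(y).\tag{5.4}$$

The first inequality follows from Fejér monotonicity and (4.10). It implies that $\|y-y^\infty\|\le2.1\,d(y^k)$ and $d(y)\ge0.9\,d(y^k)$, which gives the second. It also shows that, for every point $u$ of the circle,
$$0.9\,\|y^k-u\|\le\|y-u\|\le\|y^k-u\|.\tag{5.5}$$

**Step 3. Proof of (i).** Suppose that an exact trajectory does not converge linearly. By Lemma 9, it becomes a wall trajectory, $\{y^k\}$ is not eventually constant, and its limit $w$ is a point of the circle outside $Q$. Lemma 8(ii) applies to each of its nontrivial moves that ends at a point where nothing is active.

Suppose first that $w\notin\overline Q$. In a neighborhood of $w$, nothing is active by (4.4), and every $y$ with $\|y\|>1$ belongs to $U_*$. By Lemma 8(ii), the sequence $\{y^k\}$ is eventually constant, a contradiction.

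So $w$ is a branch point. Choose $k_0$ such that $y^{k_0}$ lies in a disc with a fine index. By Fejér monotonicity, $y^{k_0}\ne w$. Choose $\alpha$ on the branch of $w$ with $\|y^{k_0}-u_\alpha\|\ge2r_\alpha$, and let $k\ge k_0$ be the last index with $\|y^k-u_\alpha\|\ge2r_\alpha$. By (5.5), all points of step $k$ satisfy
$$r_\alpha<\|y-u_\alpha\|<3r_\alpha.$$
By (A), nothing is active at them.

Since $y^{k+1}\ne y^k$, some projection in this step moves $y^k$ to a point $y'\ne y^k$. Lemma 8(ii) gives $\|y'\|>1$ and $y'\notin U_\alpha$. Therefore $y'\in\mathbb Ru_\alpha$, and hence $y^k\in(1,\infty)u_\alpha$.

We claim that all later iterates lie on this half-line. Suppose that $y^l$ does. Then $\|y^l-u_\alpha\|=d(y^l)>0$. By the first inequality in (5.4), the points $y$ of step $l$ satisfy $d(y)>0$ and $\|y-u_\alpha\|\le3d(y)$. They also lie in $D_\alpha$. By (5.3), they lie on the same half-line, and so does $y^{l+1}$.

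It follows that $w=u_\alpha\in Q$, a contradiction.

**Step 4. Wall trajectories converging to points of $Q$.** Let $\gamma$ be fine, and let $\alpha=\gamma$ or $\alpha=\gamma j$. We claim that
$$y^\infty=u_\alpha\ \text{ and }\ y^N\in B(u_\gamma,r_\gamma)\quad\Longrightarrow\quad X_k=0\ \text{ for all }k\ge N.\tag{5.6}$$

Let $y$ be a point of step $k\ge N$. We have to show that $y\notin U$. By Fejér monotonicity, $y\in B(u_\gamma,r_\gamma)$. By (5.4), $\|y-u_\alpha\|\le3d(y)$, and so $y\notin U_*$.

Suppose that $y\in U_{\alpha'}$. By (B), $\alpha'\preceq\alpha$. We cannot have $\alpha'\preceq\gamma$, since in that case $B(u_\gamma,r_\gamma)\subseteq B(u_{\alpha'},r_{\alpha'})$. Thus $y\in U_\alpha$.

By (5.5), $y^k\in D_\alpha$. Together with (5.4), this shows that (5.3) holds for every move from step $k$ on. Since $y\notin\mathbb Ru_\alpha$, it follows that $y^k\notin\mathbb Ru_\alpha$. Choose a vector $\nu$ with $\langle\nu,y^k\rangle\ge0>\langle\nu,u_\alpha\rangle$. The inequality $\langle\nu,\cdot\rangle\ge0$ is preserved by the moves (5.3) and by averaging. This contradicts $y^\infty=u_\alpha$ and proves (5.6).

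**Step 5. Choice of the inexact trajectory.** Let $\{e_k\}$ be given. Fix a fine index $\alpha_0$, put $\varepsilon:=r_{\alpha_0}/100$, and let $J$ be the closed interval of length $r_{\alpha_0}$ centered at $\arg u_{\alpha_0}$. For $\theta\in J$, consider the wall trajectory with
$$y^0(\theta):=(1+\varepsilon)(\cos\theta,\sin\theta)\in B(u_{\alpha_0},r_{\alpha_0}),\qquad h^0:=0.$$
The quantities $y^k(\theta)$, $X_k(\theta)$ and $y^\infty(\theta)$ are continuous in $\theta$.

By (5.4), $d(y^k(\theta))>0$ for all $k$, so $y^\infty(\theta)$ lies on the circle. Put $\vartheta(\theta):=\arg y^\infty(\theta)$. Fejér monotonicity with respect to $(\cos\theta,\sin\theta)$ gives $|\vartheta(\theta)-\theta|\le2\varepsilon$.

Call $\theta$ *good for $\alpha$* if $\vartheta(\theta)=\arg u_\alpha$ and $\vartheta>\arg u_\alpha$ on some nonempty interval $(\theta,\theta']\subseteq J$. We construct a branch $\alpha_0,\alpha_1,\dots$ and an increasing sequence $\{\theta_i\}$ such that
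$$\theta_i\text{ is good for }\alpha_i\qquad\text{and}\qquad X_k(\theta_i)<e_k/m\ \text{ for all }k.\tag{5.7}$$

The function $\vartheta-\arg u_{\alpha_0}$ is negative at the left end of $J$ and positive at the right end. Let $\theta_0$ be its largest zero. Then (5.7) holds for $i=0$, by (5.6) with $N=0$.

Assume that (5.7) holds for some $i$. Choose $N$ such that $y^N(\theta_i)$ is in the interior of $B(u_{\alpha_i},r_{\alpha_i})$. Choose $\theta'\in J$ with $\theta'>\theta_i$ so close to $\theta_i$ that, on $(\theta_i,\theta']$,
$$\vartheta>\arg u_{\alpha_i},\qquad y^N\in B(u_{\alpha_i},r_{\alpha_i}),\qquad X_k<e_k/m\ \text{ for }k<N.$$
Pick $j$ with $\arg u_{\alpha_ij}<\vartheta(\theta')$ and put $\alpha_{i+1}:=\alpha_ij$. Let $\theta_{i+1}$ be the largest solution of $\vartheta(\theta)=\arg u_{\alpha_{i+1}}$ in $[\theta_i,\theta']$. It lies in $(\theta_i,\theta')$ and is good for $\alpha_{i+1}$. Moreover, $X_k(\theta_{i+1})=0$ for $k\ge N$ by (5.6). This completes the induction.

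Let $\theta_\infty:=\lim_i\theta_i$. By continuity, the corresponding wall trajectory satisfies (4.11), and its $y$-component converges to the branch point $w=\lim_iu_{\alpha_i}$. By Lemma 8(i), it is an inexact trajectory with errors $\{e_k\}$.

**Step 6. The lower bound.** Consider this trajectory, and let $\alpha=\alpha_i$ with $i$ so large that $4r_\alpha\le\varepsilon$. Let $l$ be the first index with $\|y^l-u_\alpha\|<4r_\alpha$, and let $k$ be the last index with $\|y^k-u_\alpha\|\ge2r_\alpha$. Then $l\ge1$, and (5.5) gives $\|y^l-u_\alpha\|\ge3.6\,r_\alpha$. Thus $l\le k$, and the steps $l,\dots,k$ cover a distance greater than $r_\alpha$.

By (5.5) and (A), nothing is active at the points of these steps, and these points satisfy $d(y)\le4r_\alpha$. By (4.10), each of these steps has length at most $4mr_\alpha g'(4r_\alpha)^2$. Therefore
$$4m(k+1)\,g'(4r_\alpha)^2>1.$$
In particular, $k\to\infty$ as $i\to\infty$. Once $k+1\ge4m$, we obtain from (4.2) that
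$$g'(4r_\alpha)>\frac1{k+1}\ge g'(8a_k),$$
and so $r_\alpha>2a_k$. Consequently,
$$d(p^k,C)\ge d(y^k)\ge\tfrac12\|y^k-w\|\ge\tfrac12r_\alpha>a_k.$$
This holds for infinitely many $k$, which proves (ii). ∎

**Proof of Theorem 1.** A closed convex subset of the plane is polyhedral or has an interior point. A convex subset of $\mathbb R^3$ has an interior point or has dimension at most two. Hence the positive assertions follow from Theorem 5. The negative ones follow from Theorems 10 and 11 with $a_k=1/(k+1)$. ∎

**Remark 12.** The examples are consistent with (1.3), but they show that the dependence of $c_i$ and $q_i$ on $i$ in [1, Example 16] cannot be removed, even at the price of a weaker error term. Take the sets of Theorem 11 with $a_k=1/(k+1)$, any SA method, and any function $\Lambda\ge0$ with $\Lambda(\tau)\to0$ as $\tau\downarrow0$. Then the estimate
$$d(p^k,C)\le cq^{k-i}+c\,\Lambda(E_i)\qquad\text{for all }k\ge i\ge 0$$
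fails for some inexact trajectory, whatever $c>0$ and $q\in(0,1)$ are chosen for it. Indeed, choose positive errors with $\Lambda(E_i)\le2^{-i}$ and take $i=\lfloor k/2\rfloor$. The estimate would then contradict Theorem 11(ii).

## 6 Superiorization

For the classical methods, the errors in our examples need not be chosen adversarially. A push in one fixed direction suffices. Let $\phi(p):=t$, so that $\nabla\phi=v$, and consider the superiorized iteration

$$p^{k+1}=T_k(p^k-\beta_kv).\tag{6.1}$$

**Corollary 13 (Superiorization).** *Assume that the index $2$ occurs in the strings only in the first position, as it does for $T_k=P_{C_1}P_{C_2}$ and for $T_k=\frac12(P_{C_1}+P_{C_2})$. Let $\{\beta_k\}$ be positive and summable.*

(i) *For the sets of Theorem 10, if $\beta_k\ge\varepsilon_k$ for all large $k$, then some trajectory of (6.1) satisfies $d(p^k,C)>a_k$ for all large $k$.*

(ii) *For the sets of Theorem 11, some trajectory of (6.1) satisfies $d(p^k,C)>a_k$ for infinitely many $k$.*

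*In both cases the unperturbed method converges linearly from every starting point.*

**Proof.** Apply the two theorems with $e_k=\beta_k$. Their proofs produce wall trajectories satisfying (4.11). For such a trajectory,
$$P_{C_j}(p^k-\beta_kv)=P_{C_j^0}p^k$$
whenever $j$ is the first index of a string of $T_k$. This is clear for $j=1$ and follows from Lemma 8(i) for $j=2$. All later projections in the string are onto $C_1$, and on the wall they agree with the projections onto $C_1^0$. Hence $T_k(p^k-\beta_kv)=T_k^0p^k=p^{k+1}$. ∎

With $\varepsilon_k=1/k!$, part (i) gives a single pair of sets in $\mathbb R^3$ that covers all geometric step sizes. For polynomial step sizes, the sets can be taken to be semialgebraic.

**Example 14.** Let $\nu>1$ and let $N\ge4\nu$ be an integer. Take $n=2$, let $r$ vanish on the equator, and put
$$g(\tau):=\max\{\tau,0\}^3,\qquad\chi(y):=c\,\max\{(y^2-1)(9-y^2),0\}^N.$$
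For $1<|y|<3$, the first and second derivatives of $\psi$ are $O(c\,d(y)^2)$, uniformly in $t$. On the other hand, $g'(d(x))$ and the eigenvalues of the Hessian of $g\circ d$ are at least $d(y)^2$. So $\chi$ is admissible for small $c>0$. The sets (4.3) are then semialgebraic, and every SA method for them is pointwise linear by Step 1 of the proof of Theorem 10.

For $T_k=P_{C_1}P_{C_2}$, the wall trajectory starting from $(2,0,0)$ does not depend on $c$. It satisfies $d_k-d_{k+1}=3d_{k+1}^5$, where $d_k=y^k-1$. Hence
$$d_k\sim(12k)^{-1/4}\qquad\text{and}\qquad X_k=O\big(c\,(k+1)^{-(N+3)/4}\big).$$
For small $c$, it therefore satisfies (4.11) with $e_k=(k+1)^{-\nu}$, and it is a trajectory of (6.1) with $\beta_k=(k+1)^{-\nu}$. Under bounded linear regularity, (1.3) would give the rate $O(k^{1-\nu})$. Here the rate is of exact order $k^{-1/4}$, however large $\nu$ is.
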